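\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\I}{{\mathcal I}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\Mb}{\overline{\mathcal M}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\mathrm{vol}}

\title{Optimality of Jeffreys' prior and failure of conjugate priors for non-decomposable discrete graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discrete graphical model, decomposable or not, with $d$ free parameters and $r$ cliques. We prove that, under Jeffreys' prior, the expected squared Hellinger distance between the true distribution and a draw from the posterior is at most $8(d+1)\log(8r)/N$. This holds for every sample size $N$, whatever the numbers of levels and however small the cell probabilities. The rate is minimax up to the factor $\log(8r)$, and it comes with corresponding bounds for prediction, for the likelihood ratio statistic and for model averaging. By contrast, on every non-decomposable graph the usual conjugate and normal priors have at best a logarithmic worst-case rate until $N$ is exponential in the number of levels. The main tool is a two-sided estimate of Fisher volume, obtained by letting the square roots of the cell probabilities take complex values.

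\medskip
\noindent\textit{Some key words}: Conjugate prior; Contingency table; Log-linear model; Minimax rate; Posterior contraction; Reference prior; Toric variety.
\end{abstract}

\section{Introduction}

A graphical model for a multi-way contingency table can have thousands of parameters, and most cells of the table are then typically empty. A Bayesian analysis has to rely on a default prior, and the data cannot be counted on to make the choice of that prior irrelevant.

For decomposable graphs, Consonni and Massam (2007) derived reference priors by factorizing the likelihood into saturated multinomials. Their priors are proper and conjugate, and give a prior count of $1/2$ to every cell of every conditional table. When the graph has a chordless cycle there is no such factorization. The usual choices are then the conjugate prior of Massam, Liu and Dobra (2009), which extends the hyper Dirichlet law of Dawid and Lauritzen (1993), and normal priors on the log-linear parameters, see Dellaportas and Forster (1999). Reference analysis with all parameters in one group leads instead to Jeffreys' prior, which is in general not conjugate.

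Existing theory says little about which of these priors can be trusted on a sparse table. The justification of Jeffreys' prior by Clarke and Barron (1994) is asymptotic, for a fixed dimension and a compact set of parameters. The boundary has been treated for the saturated model by Xie and Barron (1997) and for Markov chains by Takeuchi, Kawabata and Barron (2013). Results in growing dimension, such as Ghosal (2000) and Clarke and Ghosal (2010), require control of the inverse information matrix and a sample much larger than the dimension. Bounds free of such conditions are available for specially built estimators: see Devroye, Mehrabian and Reddad (2020) for Ising models in total variation, and Baraud, Birg\'e and Sart (2017) for Hellinger bounds that carry a factor logarithmic in the sample size.

We answer two questions: whether some standard default prior learns at the optimal rate on every graph, uniformly over the model, and whether the priors in current use do so. In \S\ref{sec:volume} we estimate the Fisher volume of a log-linear model up to its boundary. In \S\ref{sec:jeffreys} we deduce that Jeffreys' prior attains the minimax rate $d/N$, within a factor that is logarithmic in the number of cliques and depends on nothing else. We are not aware of an earlier guarantee of this kind for any default prior on a general non-decomposable model. In \S\ref{sec:conjugate} we show that the conjugate prior has the same property only when the graph is decomposable, and otherwise needs exponentially many observations. Section~\ref{sec:discussion} lists what remains open. Three proofs are deferred to the Appendix.

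\section{The Fisher volume of a log-linear model}
\label{sec:volume}

\subsection{Preliminaries}

Let $X_\gamma$, $\gamma\in V$, be finitely many variables, each with a finite set $\I_\gamma$ of at least two levels. The cells of the table are the elements $i$ of $\I=\times_{\gamma\in V}\I_\gamma$, and $i_C\in\I_C$ denotes the marginal cell for $C\subseteq V$. Given non-empty sets $C_1,\ldots,C_r\subseteq V$, let $\LL$ be the space of functions of the form $f(i)=\sum_{l=1}^r f_l(i_{C_l})$. The hierarchical model they generate is
$$
\M=\Big\{p:\ p(i)>0,\ \sum_i p(i)=1,\ \log p\in\LL\Big\}.
$$
It is the graphical model of a graph $G$ when the $C_l$ are the cliques of $G$. We write $\Mb$ for its closure, $d$ for its dimension, and $D=d+1=\dim\LL$.

For probability vectors $p,q$ on $\I$ we put
$$
h^2(p,q)=|\sqrt p-\sqrt q|^2,\qquad
B(p,q)=-2\log\sum_i\sqrt{p(i)q(i)},\qquad
K(p,q)=\sum_i p(i)\log\frac{p(i)}{q(i)},
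$$
where $|\cdot|$ is the Euclidean norm. These are the squared Hellinger distance, the R\'enyi divergence of order $1/2$ and the Kullback--Leibler divergence. They satisfy $h^2\le B\le K$.

We observe $N$ independent units, with cell counts $n=(n(i))$ and likelihood $\ell(q)=\prod_i q(i)^{n(i)}$. The maximum likelihood estimate $\hat p\in\Mb$ exists and has the same $C_l$-margins as $n/N$ (Lauritzen, 1996, Ch.~4). Hence, for $q\in\M$ and by continuity for $q\in\Mb$,
\begin{equation}\label{eq:lr}
\ell(q)/\ell(\hat p)=\exp\{-NK(\hat p,q)\}.
\end{equation}

The Fisher metric is four times the Euclidean metric on the surface $\{\sqrt q:\ q\in\M\}$. Let $\sigma$ be the $d$-dimensional area of this surface, regarded as a measure on $\M$. We shall see that $\sigma$ is finite, so Jeffreys' prior is $\Pi^J=\sigma/\sigma(\M)$.

\subsection{The complex model}

Associate with each cell $i$ the $0$--$1$ vector that indicates its $r$ marginal cells $i_{C_1},\ldots,i_{C_r}$. These vectors generate a lattice of rank $D$. Let $a(i)\in\Z^D$ be their coordinates in a basis of that lattice. Then the $a(i)$ generate $\Z^D$, and $\LL$ consists of the functions $i\mapsto\langle u,a(i)\rangle$, $u\in\R^D$.

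\begin{definition}
Let $Q$ be the convex hull of $0$ and the $a(i)$. The \emph{degree} and the \emph{complexity} of the model are
$$
\Delta=D!\,\vol(Q),\qquad \kappa=\log(8^D\Delta).
$$
\end{definition}

The integer $\Delta$ is the degree of the toric variety of the model; see Geiger, Meek and Sturmfels (2006) for this point of view. To bound it, choose $D$ of the indicators that are linearly independent as functions of $i$. The map from $a(i)$ to these indicators has a non-singular integer matrix, so it does not decrease volume. It sends $Q$ into the simplex $\{x\ge0:\ \sum_jx_j\le r\}$. Therefore $\Delta\le r^D$, and
\begin{equation}\label{eq:kappa}
\kappa\le(d+1)\log(8r).
\end{equation}

For $u\in\R^D$ and $\phi\in(\R/2\pi\Z)^D$ define $w(u,\phi)\in\C^{\I}$ by
$$
w_i(u,\phi)=\exp\{\langle u,a(i)\rangle+\sqrt{-1}\,\langle\phi,a(i)\rangle\}.
$$
This map is injective, and its image $W$ is a complex manifold of complex dimension $D$. Setting $\phi=0$ gives the real cone
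$$
W_+=\{s\sqrt q:\ s>0,\ q\in\M\},
$$
whose volume element is $s^{D-1}ds\,\sigma(dq)$. Fixing $x=w(u,0)$ and letting $\phi$ vary gives a $D$-dimensional torus $O_x$, on which $|w_i|=x_i$ for all $i$. Integrals over $W$, $W_+$ and $O_x$ are taken with respect to the volume induced by the Euclidean metric.

With $\Sigma(u)=\sum_i e^{2\langle u,a(i)\rangle}a(i)a(i)^{\mathsf T}$, we have $|dw|^2=du^{\mathsf T}\Sigma\,du+d\phi^{\mathsf T}\Sigma\,d\phi$. The three volume elements are thus $\det\Sigma\,du\,d\phi$, $(\det\Sigma)^{1/2}du$ and $(\det\Sigma)^{1/2}d\phi$. For $f\ge0$ it follows that
\begin{equation}\label{eq:fubini}
\int_W f(w)\,dw=\int_{W_+}\Big\{\int_{O_x}f(w)\,dw\Big\}dx .
\end{equation}

The next two lemmas bound the volumes of $W_+$ and $O_x$ from above and the volume of $W$ from below. The first combines Crofton's formula with a count of roots, a method described in Yomdin and Comte (2004); what matters here is that the number of cells does not appear. The second is a form of the classical mean value inequality of Lelong (1957) and Skoda (1982). Both are proved in the Appendix.

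\begin{lemma}\label{lem:upper}
For all $z\in\R^{\I}$, $x\in W_+$ and $\beta>0$,
$$
\int_{W_+}e^{-\beta|y-z|^2}dy\le\Delta\Big(\frac{4\pi}\beta\Big)^{D/2},
\qquad
\int_{O_x}e^{-\beta|w-z|^2}dw\le2^D\Delta\Big(\frac{4\pi}\beta\Big)^{D/2}.
$$
\end{lemma}

\begin{lemma}\label{lem:mean}
Let $F$ be the product of a polynomial in $w$ and the exponential of a complex linear form in $w$. For all $z\in W$ and $\beta>0$,
$$
|F(z)|^2\le\Big(\frac\beta\pi\Big)^D\int_W|F(w)|^2e^{-\beta|w-z|^2}dw .
$$
\end{lemma}

\subsection{A two-sided estimate}

We now rescale $\sigma$ to the resolution of a sample of size $N$. With the convention $0^0=1$, put $g_N(s)=N^{-N}s^{2N}e^{N-s^2}$, whose supremum over $s>0$ is one. Define
\begin{equation}\label{eq:nu}
\nu_N=c_N\,\sigma,\qquad
c_N=\pi^{-D/2}\int_0^\infty g_N(s)s^{D-1}ds=\frac{e^N\,\Gamma(N+D/2)}{2\pi^{D/2}N^N}.
\end{equation}

\begin{prop}\label{prop:key}
Let $N\ge0$. For every table $n$ with total $N$,
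\begin{equation}\label{eq:A}
\int\ell(q)\,\nu_N(dq)\ge e^{-\kappa}\,\ell(\hat p).
\end{equation}
For every probability vector $p$ on $\I$ and every $0<\beta\le1$,
\begin{equation}\label{eq:B}
\int e^{-\beta NB(p,q)}\,\nu_N(dq)\le\Delta\,(4/\beta)^{D/2}.
\end{equation}
For $\beta=1/4$ the right-hand side of \eqref{eq:B} equals $2^{-D}e^\kappa$.
\end{prop}

\begin{proof}
Write $w^n=\prod_iw_i^{n(i)}$ and $P(w)=|w^n|^2e^{-|w|^2}$. This is the likelihood of independent Poisson counts with means $|w_i|^2$, and it is constant on each torus $O_x$. Fix $z\in W_+$ and let
$$
F(w)=w^n\exp\Big(\tfrac12|z|^2-\sum_iz_iw_i\Big),
\qquad\text{so that}\qquad |F(w)|^2=P(w)\,e^{|w-z|^2}.
$$
Apply Lemma~\ref{lem:mean} with $\beta=2$, then \eqref{eq:fubini}, then Lemma~\ref{lem:upper} with $\beta=1$:
$$
P(z)\le\Big(\frac2\pi\Big)^D\int_{W_+}P(x)\Big\{\int_{O_x}e^{-|w-z|^2}dw\Big\}dx
\le 8^D\Delta\,\pi^{-D/2}\int_{W_+}P(x)\,dx .
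$$
Since $P(s\sqrt q)=N^Ne^{-N}g_N(s)\ell(q)$, taking the supremum over $z$ gives \eqref{eq:A}.

For \eqref{eq:B}, let $\rho=\langle\sqrt p,\sqrt q\rangle$. For $N\ge1$, the inequality $t\le e^{t-1}$ gives
$$
g_N(s)e^{-NB(p,q)}=\Big(\frac{s\rho}{\sqrt N}\Big)^{2N}e^{N-s^2}
\le\exp\big(-|s\sqrt q-\sqrt{Np}\,|^2\big),
$$
and for $N=0$ the two outer terms are equal. Raise this to the power $\beta$ and use $g_N\le g_N^\beta$. The integral in \eqref{eq:B} is then at most $\pi^{-D/2}\int_{W_+}\exp(-\beta|x-\sqrt{Np}\,|^2)\,dx$, and Lemma~\ref{lem:upper} applies.
\end{proof}

The case $N=0$ of \eqref{eq:B} shows that $\sigma$ is finite.

\section{Inference under Jeffreys' prior}
\label{sec:jeffreys}

\subsection{Estimation and prediction}

Let $\tilde p_j$ be the mean of the Jeffreys posterior after the first $j$ units, that is, the predictive distribution of the next unit. Our main result is the following.

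\begin{theorem}\label{th:main}
For every hierarchical model, every $N\ge1$ and every $p\in\Mb$:
\begin{itemize}
\item[a)] the Jeffreys posterior satisfies
$$
\E_p\int e^{NB(p,q)/4}\,\Pi^J(dq\mid n)\le e^{2\kappa},
$$
and in particular
\begin{equation}\label{eq:rate}
\E_p\int h^2(p,q)\,\Pi^J(dq\mid n)\le\frac{8\kappa}N\le\frac{8(d+1)\log(8r)}N;
\end{equation}
\item[b)] the likelihood ratio satisfies $\E_p\{\ell(\hat p)/\ell(p)\}^{1/2}\le e^{2\kappa}$, and in particular $\E_pK(\hat p,p)\le4\kappa/N$;
\item[c)] the predictive distributions satisfy
$$
\frac1N\sum_{j=N}^{2N-1}\E_pK(p,\tilde p_j)\le\frac{4\kappa}N .
$$
\end{itemize}
\end{theorem}

No lower bound on the cell probabilities is assumed, nor any relation between $N$ and $d$. The passage to the square root of the likelihood in the proof is a device of Walker and Hjort (2001), and averaging predictive risks as in c) is standard, see Yang and Barron (1999). The ingredient specific to log-linear models is Proposition~\ref{prop:key}.

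\begin{proof}
Almost surely $\ell(p)>0$. Put $L(q)=\ell(q)/\ell(p)$, so that
\begin{equation}\label{eq:moments}
\E_pL(q)\le1,\qquad \E_pL(q)^{1/2}=e^{-NB(p,q)/2}.
\end{equation}

a) Both $\ell(q)$ and $\ell(p)$ are at most $\ell(\hat p)$. By \eqref{eq:A},
$$
\Pi^J(dq\mid n)\le e^\kappa\,\frac{\ell(q)}{\ell(\hat p)}\,\nu_N(dq)
\le e^\kappa L(q)^{1/2}\,\nu_N(dq).
$$
Let $Y=\int e^{NB(p,q)/4}\,\Pi^J(dq\mid n)$. By \eqref{eq:moments} and \eqref{eq:B},
$$
\E_pY\le e^\kappa\int e^{-NB(p,q)/4}\,\nu_N(dq)\le e^{2\kappa}.
$$
Jensen's inequality, $h^2\le B$ and \eqref{eq:kappa} give \eqref{eq:rate}.

b) Let $Z_N=\int L\,d\nu_N$ and $Z'=\int L(q)e^{-NB(p,q)/4}\,\nu_N(dq)$. By \eqref{eq:moments} and \eqref{eq:B}, $\E_pZ'\le2^{-D}e^\kappa$. The ratio $Z'/Z_N$ is the posterior mean of $e^{-NB(p,q)/4}$, which is at least $1/Y$ by Jensen's inequality. Together with \eqref{eq:A} this gives
\begin{equation}\label{eq:ZY}
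e^{-\kappa}L(\hat p)\le Z_N\le Z'Y .
\end{equation}
By the Cauchy--Schwarz inequality, $\E_pL(\hat p)^{1/2}\le(e^\kappa\,\E_pZ'\,\E_pY)^{1/2}\le e^{2\kappa}$. The second assertion follows from \eqref{eq:lr} and Jensen's inequality.

c) Define $Z_{2N}$ in the same way from the first $2N$ units. The predictive probabilities telescope, so
$$
\sum_{j=N}^{2N-1}\E_pK(p,\tilde p_j)=\E_p\log Z_N-\E_p\log Z_{2N}+\log(c_{2N}/c_N).
$$
By \eqref{eq:ZY}, $\E_p\log Z_N\le\log\E_pZ'+\log\E_pY\le3\kappa-D\log2$, and $\log Z_{2N}\ge-\kappa$. The substitution $s=t\sqrt N$ gives
$$
c_N=(N/\pi)^{D/2}\int_0^\infty(t^2e^{1-t^2})^N\,t^{D-1}dt .
$$
Since $t^2e^{1-t^2}\le1$, we have $c_{2N}/c_N\le2^{D/2}$. The sum is therefore at most $4\kappa$.
\end{proof}

\noindent\textbf{Remarks.}
1. By a), the expected posterior probability of $\{q:\ h^2(p,q)>(8\kappa+4t)/N\}$ is at most $e^{-t}$.

2. Part b) is a finite-sample version of Wilks' theorem. It shows that
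$$
\big\{q\in\Mb:\ 2\log\{\ell(\hat p)/\ell(q)\}\le8\kappa+4t\big\}
$$
is a confidence set of level at least $1-e^{-t}$, however sparse the table. For the saturated model, bounds of this kind with better constants are due to Agrawal (2020) and Guo and Richardson (2021). Applied to a submodel, they involve the number of cells in place of $\kappa$.

3. The hierarchical structure was used only for \eqref{eq:kappa}. The bounds in terms of $\kappa$ hold whenever $\LL$ contains the constants and is spanned by integer-valued functions on a finite set. This covers quasi-symmetry and tables with structural zeros.

\medskip
The next result shows that the dependence on $d$ and $N$ cannot be improved. For Ising models it follows, up to the constant, from Devroye, Mehrabian and Reddad (2020). The general case is proved in the Appendix.

\begin{prop}\label{prop:lower}
For every hierarchical model, every $N\ge1$ and every estimator $\hat q$, possibly randomized and not necessarily in $\Mb$,
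$$
\sup_{p\in\M}\E_p\,h^2(p,\hat q)\ge\frac1{700}\min\Big(1,\frac dN\Big).
$$
\end{prop}

A draw from a posterior is a randomized estimator, and $h^2\le2$. Thus no prior, even one depending on $N$, improves on Jeffreys' prior in worst-case Hellinger risk by more than an absolute constant times $\log(8r)$. Since $h^2\le K$, the same is true in Kullback--Leibler risk for the average of the predictives in c), once $N\ge d$.

\subsection{Comparing and averaging models}

Consonni and Massam (2007) suggest that proper reference priors may also serve for Bayes factors. For Jeffreys' prior, Proposition~\ref{prop:key} yields an approximation of Schwarz type that is uniform over all tables, including those for which $\hat p$ lies on the boundary.

\begin{cor}\label{cor:bic}
For every table $n$ with total $N\ge1$,
$$
\Big|\log\int\ell\,d\Pi^J-\log\ell(\hat p)+\frac d2\log\Big(1+\frac{2N}{d+1}\Big)\Big|\le3\kappa .
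$$
\end{cor}

\begin{proof}
The ratio $\int\ell\,d\nu_N/\ell(\hat p)$ is at least $e^{-\kappa}$ by \eqref{eq:A}. It is at most $e^\kappa$ by \eqref{eq:lr}, $K\ge B$ and \eqref{eq:B} with $\beta=1$. The case $N=0$ of Proposition~\ref{prop:key} gives $|\log\nu_0(\M)|\le\kappa$. Now $\Pi^J=(c_0/c_N)\,\nu_N/\nu_0(\M)$, and by Stirling's formula
$$
\log\frac{c_N}{c_0}=\frac d2\log\Big(1+\frac{2N}D\Big)+N\log\Big(1+\frac D{2N}\Big)+\epsilon,\qquad|\epsilon|\le\frac1{12}.
$$
The last two terms contribute at most $D/2+1/12\le\kappa$ in absolute value.
\end{proof}

Suppose now that the graph is unknown. Let $\M_j$ be finitely many hierarchical models for the same table, with complexities $\kappa_j$ and measures $\nu_{j,N}$. Choose weights $\omega_j>0$ with $\sum_j\omega_j\le1$, and let
\begin{equation}\label{eq:mixture}
\Pi\ \propto\ \sum_j\omega_j^2\,e^{-3\kappa_j}\,\nu_{j,N}.
\end{equation}
This is a mixture of Jeffreys' priors with model probabilities that depend on $N$. It does not require their normalizing constants, and each $\kappa_j$ may be replaced throughout by its upper bound \eqref{eq:kappa}.

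\begin{theorem}\label{th:oracle}
For every probability vector $p$ on $\I$ and every $N\ge1$, the posterior under \eqref{eq:mixture} satisfies
$$
\E_p\int B(p,q)\,\Pi(dq\mid n)\le
\min_j\Big\{2\inf_{q\in\M_j}K(p,q)+\frac{8\kappa_j+4\log(1/\omega_j)}N\Big\}.
$$
\end{theorem}

The form of this inequality is that of Barron and Cover (1991) and Zhang (2006). Here it holds for the ordinary, untempered posterior and has no term in $\log N$. With a single model it extends \eqref{eq:rate} to a misspecified graph.

\begin{proof}
Fix one of the models, labelled $0$, and $p_0\in\M_0$. By \eqref{eq:A}, the normalizing constant $Z=\sum_j\omega_j^2e^{-3\kappa_j}\int\ell\,d\nu_{j,N}$ is at least $\omega_j^2e^{-4\kappa_j}\ell(q)$ for every $j$ and $q\in\M_j$. Take the geometric mean of this bound and the one for $p_0$. It gives
$$
\Pi(dq\mid n)\le\frac{e^{2\kappa_0}}{\omega_0}\sum_j\omega_je^{-\kappa_j}\Big\{\frac{\ell(q)}{\ell(p_0)}\Big\}^{1/2}\nu_{j,N}(dq).
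$$
Neither \eqref{eq:moments} nor \eqref{eq:B} requires $p$ to belong to a model, so
$$
\E_p\int\Big\{\frac{\ell(p_0)}{\ell(p)}\Big\}^{1/2}e^{NB(p,q)/4}\,\Pi(dq\mid n)\le\frac{e^{2\kappa_0}}{\omega_0}.
$$
By Jensen's inequality,
$$
\frac N4\,\E_p\int B(p,q)\,\Pi(dq\mid n)-\frac N2K(p,p_0)\le2\kappa_0+\log(1/\omega_0).\qedhere
$$
\end{proof}

For instance, take all graphs on $V$, with weight $|V|^{-2b}/2$ for a graph with $b$ edges. If the variables are binary and $p$ belongs to the model of a graph of bounded degree, the bound is of order $|V|\log|V|/N$. This order is already necessary for an unknown tree (Koehler, 2020; see Daskalakis and Pan, 2021). In that setting the factor $\log(8r)$ therefore costs nothing.

\section{Conjugate priors and decomposability}
\label{sec:conjugate}

From now on $\M$ is the model of a graph $G$. Let $\theta\in\R^d$ be its log-linear parameters under the corner constraints. The conjugate prior with a uniform fictitious table of total $\alpha>0$ is
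\begin{equation}\label{eq:conj}
\Pi_\alpha(d\theta)\ \propto\ \prod_{i\in\I}q_\theta(i)^{\alpha/|\I|}\,d\theta .
\end{equation}
The choice $\alpha=1$ is customarily described as worth one observation.

\subsection{Decomposable graphs}

Let $C_1,\ldots,C_r$ be in a perfect order, with separators $S_l$, where $S_1=\emptyset$, and residuals $R_l=C_l\setminus S_l$. Call each pair $(l,i_{S_l})$ a \emph{slice}. The model is parametrized by the conditional distributions of $X_{R_l}$ in the slices. Under the reference prior of Consonni and Massam (2007) these are independent and Dirichlet, with all parameters equal to $1/2$. Under $\Pi_\alpha$ the same holds with parameters $\alpha/|\I_{C_l}|$ (Massam, Liu and Dobra, 2009). Standard multinomial calculations, recorded here for comparison, show that both priors attain the optimal rate.

\begin{prop}\label{prop:dec}
Let $G$ be decomposable, $p\in\Mb$ and $N\ge1$.
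\begin{itemize}
\item[a)] For $\alpha\le1$, $\E_p\int h^2(p,q)\,\Pi_\alpha(dq\mid n)\le10d/N$.
\item[b)] For the reference prior $\Pi^R$ above, $\E_p\int K(p,q)\,\Pi^R(dq\mid n)\le4d/(N+1)$.
\end{itemize}
\end{prop}

\begin{proof}
Consider a slice with $b\ge2$ cells, counts $n_j$, total $M$, and conditional probabilities $p_j$, $q_j$. The numbers $b-1$ add up to $d$ over the slices. Let $\psi$ be the digamma function, so that $\log x-1/x\le\psi(x)\le\log x$.

a) The slice contributes $\sum_jn_j\log\{n_j/(Mq_j)\}$ to $NK(\hat p,q)$. With Dirichlet parameter $t\le1$, the posterior mean of this term is
$$
\sum_jn_j\{\log n_j-\psi(n_j+t)\}+M\{\psi(M+bt)-\log M\}\le2b\le4(b-1).
$$
At $q=p$ the term is at most Pearson's statistic, so its expectation is at most $b-1$. Now use $h^2(p,q)\le2K(\hat p,p)+2K(\hat p,q)$.

b) The inequality $\psi(y+1)\ge\log(y+1/2)$ gives $\psi(x+1/2)\ge\log(x+1)-2/(x+1)$ for $x\ge0$. Also $\E\{p_j/(n_j+1)\mid M\}\le1/(M+1)$. The posterior mean of the divergence within the slice is $\sum_jp_j\{\log p_j-\psi(n_j+1/2)+\psi(M+b/2)\}$. By Jensen's inequality its expectation given $M$ is at most
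$$
\log\frac{M+b/2}{M+1}+\frac{2b}{M+1}\le\frac{4(b-1)}{M+1}.
$$
In $K(p,q)$ the slice has weight $p(i_{S_l})$, and $\E\{p(i_{S_l})/(M+1)\}\le1/(N+1)$. Summing over the slices proves the claim.
\end{proof}

\subsection{Non-decomposable graphs}

Both parts of Proposition~\ref{prop:dec} break down as soon as $G$ has a chordless cycle. For part a), the only property of the prior that matters is its tail.

\begin{definition}
Let $\Lambda(q)=\max_i\log\{1/q(i)\}$. A prior $\Pi$ on $\M$ has \emph{scale at most} $\tau$ if $\int e^{\Lambda/\tau}d\Pi\le2$.
\end{definition}

The conjugate prior $\Pi_\alpha$ has scale at most
\begin{equation}\label{eq:tau}
\tau=|\I|\,(2d/\alpha+\log_2|\I|).
\end{equation}
To see this, write its density as proportional to $e^{-H}$, with $H(\theta)=-(\alpha/|\I|)\sum_i\log q_\theta(i)\ge\alpha\Lambda/|\I|$. By convexity $H(\theta)/2\ge H(\theta/2)-H(0)/2$. A change of variable then gives $\int e^{H/2}d\Pi_\alpha\le2^d|\I|^{\alpha/2}=2^b$, where $b=d+(\alpha/2)\log_2|\I|\ge1$. Jensen's inequality yields $\int e^{H/(2b)}d\Pi_\alpha\le2$, which implies \eqref{eq:tau}.

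Similarly, $\Lambda(q_\theta)\le\log|\I|+2\sum_j|\theta_j|$. A normal prior whose means and standard deviations are at most $s$ in absolute value therefore has scale $O(\log|\I|+ds)$. For a fixed graph, these scales are polynomial in the number of levels and in $1/\alpha$ or $s$.

\begin{theorem}\label{th:neg}
Let $G$ be non-decomposable, let $m,N\ge1$ be integers, and suppose every variable has at least $3m+5$ levels.
\begin{itemize}
\item[a)] There is a $p\in\Mb$ such that, for every prior $\Pi$ of scale at most $\tau$ with $N\tau^2\le2^m$, and every table $n$ with total $N$,
$$
\int h^2(p,q)\,\Pi(dq\mid n)\ge\frac1{90(m+1)}.
$$
\item[b)] If $N\le2^m$, every estimator $\hat q$ with values in $\Mb$, possibly randomized, satisfies
$$
\sup_{p\in\Mb}\E_pK(p,\hat q)\ge\tfrac12\log2 .
$$
\end{itemize}
\end{theorem}

Both risks are lower semicontinuous in $p$, so the same lower bounds hold for their suprema over the positive distributions in $\M$. Part b) explains the form of Theorem~\ref{th:main}. For no prior can $h^2(p,q)$ in \eqref{eq:rate} be replaced by $K(p,q)$, and the predictives in c) succeed only because they may lie outside the model.

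The proof uses a linear relation among cells with exponentially large coefficients. That three-way tables admit such relations is known from De Loera and Onn (2006). Exponentially large parameters were exhibited for other maximum entropy families by Straszak and Vishnoi (2019). A gap between estimators inside and outside the model is known in logistic regression, see Hazan, Koren and Levy (2014) and Foster et al.\ (2018).

We use the following explicit construction. Let $U=\{u_j,v_j,y_j:\ 0\le j\le m\}\cup\{*\}$, and define
$$
\delta(u_j)=\delta(v_j)=2^j,\qquad\delta(y_j)=-2^j,\qquad\delta(*)=1-2^{m+1}.
$$
Then $\sum_a\delta(a)=0$, and $T=\sum_a|\delta(a)|=4(2^{m+1}-1)\ge2^{m+2}$. Consider three partitions of $U$, with \emph{colours} $0,1,2\in\Z_3$. Their blocks are respectively
$$
\{u_j,y_j\}\ \ (j\le m),\qquad\{v_j,y_j\}\ \ (j\le m),\qquad\{u_j,v_j,y_{j+1}\}\ \ (j<m),
$$
together with, in each case, one block holding the remaining elements. There are $3m+5$ coloured blocks, and $\delta$ sums to zero on each. Any function summing to zero on each block is determined by its value at $y_0$, and hence is a multiple of $\delta$. Write $b_c(a)$ for the block of colour $c$ that contains $a$.

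Let $\gamma_1,\ldots,\gamma_s$, $s\ge4$, be a chordless cycle of $G$. Label some levels of $X_{\gamma_1}$ by $U$, some levels of $X_{\gamma_2}$ by the coloured blocks, and three levels of each of $X_{\gamma_3},\ldots,X_{\gamma_s}$ by $\Z_3$. Let $(a,b,c)$ denote the cell with
$$
X_{\gamma_1}=a,\qquad X_{\gamma_2}=b,\qquad X_{\gamma_3}=\cdots=X_{\gamma_s}=c,
$$
and with every other variable at a fixed baseline level. To each $a\in U$ attach two sets of three cells,
$$
J_a^+=\{(a,b_c(a),c):\ c\in\Z_3\},\qquad J_a^-=\{(a,b_c(a),c+1):\ c\in\Z_3\}.
$$
Let $e_a$ be the uniform distribution on the set whose sign is that of $\delta(a)$, and $e'_a$ the uniform distribution on the other.

\begin{lemma}\label{lem:gadget}
\begin{itemize}
\item[(i)] For every $f\in\LL$, $\sum_a|\delta(a)|\,\langle e_a-e'_a,f\rangle=0$.
\item[(ii)] If $\lambda$ is a probability vector on $U$ with exactly one zero entry, then $\sum_a\lambda(a)e_a\in\Mb$.
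\end{itemize}
\end{lemma}

\begin{proof}
(i) A clique meets the cycle in at most one vertex or in one edge. On the cells $(a,b,c)$, therefore, $f$ is a sum of functions of $(a,b)$, of $(a,c)$ and of $(b,c)$. The first two kinds have equal sums over $J_a^+$ and $J_a^-$. For the third kind, the difference of the two sums has the form $\sum_c\xi(b_c(a))$ for a function $\xi$ on the blocks. This is orthogonal to $\delta$.

(ii) Let $\lambda(a_0)=0$. Only multiples of $\delta$ sum to zero on all blocks, so the functions $a\mapsto\sum_c\xi(b_c(a))$ fill the orthogonal complement of $\delta$. As $\delta(a_0)\ne0$, we can choose $\xi$ with $\sum_c\xi(b_c(a))=\mathrm{sign}\,\delta(a)$ for all $a\ne a_0$. Let $f_1(b,c)=\xi(b)$ if $c$ is the colour of $b$, and $f_1(b,c)=0$ otherwise.

Fix $a\ne a_0$. The six cells of $J_a^+\cup J_a^-$ are the edges of a hexagon with vertices $b_0(a),b_1(a),b_2(a)$ and $0,1,2$, and their signs alternate. A function on these edges is a function of $b$ plus a function of $c$ exactly when its alternating sum vanishes. Now $f_1$ has alternating sum $\mathrm{sign}\,\delta(a)$, and so does the function equal to $0$ on the support of $e_a$ and to $-1/3$ on that of $e'_a$. By adding functions of $(a,b)$ and of $(a,c)$ to $f_1$, we thus obtain $f_2\in\LL$ taking these values for every $a\ne a_0$.

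The union of these hexagons is defined by the following constraints: the variables off the cycle are at baseline; $X_{\gamma_j}=X_{\gamma_{j+1}}$ for $3\le j<s$; $X_{\gamma_1}\in U\setminus\{a_0\}$; $X_{\gamma_2}$ is a block containing $X_{\gamma_1}$; and $X_{\gamma_3}$ is the colour of that block or the next colour. Each involves one vertex or one edge, so the number of violated constraints belongs to $\LL$. Subtracting a large multiple of it from $f_2$ gives $f\in\LL$ with $f\le0$, vanishing exactly on the supports of the $e_a$, $a\ne a_0$.

Finally, extend $\log\lambda$ from $U\setminus\{a_0\}$ to a finite function $f_0$ of $X_{\gamma_1}$. The member of $\M$ proportional to $\exp(f_0+tf)$ tends to $\sum_a\lambda(a)e_a$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
a) Let $p$ be the average of the $e_a$, $a\ne u_0$. It lies in $\Mb$ by Lemma~\ref{lem:gadget}(ii), and gives probability $\epsilon=1/\{9(m+1)\}$ to each cell of its support.

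Suppose that $q\in\M$ and $h^2(p,q)<\epsilon/9$. Then $q(i)\ge4\epsilon/9$ on the support of $p$, and $q(i)\le\epsilon/9$ off it. Hence $\langle e_a-e'_a,\log q\rangle\ge\log4$ for $a\ne u_0$. Since $\delta(u_0)=1$ and $\log q\le0$, Lemma~\ref{lem:gadget}(i) gives
$$
\Lambda(q)\ge\langle e'_{u_0}-e_{u_0},\log q\rangle\ge(T-1)\log4\ge T\ge4N\tau^2 .
$$
By Jensen's inequality $\log2\le\int\Lambda\,d\Pi\le\tau\log2$. Thus $\tau\ge1$, and $\int\ell\,d\Pi\ge\int e^{-N\Lambda}d\Pi\ge e^{-N\tau}$. As $\ell\le1$, Markov's inequality gives
$$
\Pi\{h^2(p,q)<\epsilon/9\mid n\}\le e^{N\tau}\,\Pi(\Lambda\ge4N\tau^2)\le2e^{-3N\tau}<1/10 .
$$
The posterior mean of $h^2(p,q)$ is therefore at least $\epsilon/10$.

b) Let $p^\circ=\sum_a|\delta(a)|e_a/T$ and $p'=\sum_a|\delta(a)|e'_a/T$. They have the same entropy, so Lemma~\ref{lem:gadget}(i) gives $K(p^\circ,q)=K(p',q)$ for $q\in\M$. Their supports are disjoint, so one of the supports has $q$-probability at most $1/2$. Hence $K(p^\circ,q)\ge\log2$ on $\M$, and by continuity on $\Mb$.

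The two distributions $p_\pm=p^\circ\pm(e_{u_0}-e_{v_0})/T$ belong to $\Mb$ by Lemma~\ref{lem:gadget}(ii). By convexity, $K(p_+,q)+K(p_-,q)\ge2\log2$ for all $q\in\Mb$. Each sample that avoids the supports of $e_{u_0}$ and $e_{v_0}$ has the same probability under $p_+$ and $p_-$. These samples have total probability $(1-2/T)^N\ge1-2N/T\ge1/2$. The risks at $p_+$ and $p_-$ thus add up to at least $\log2$.
\end{proof}

\begin{example}
Let $G$ be the four-cycle, with $k$ levels for each variable. Then $r=4$ and $d+1=(2k-1)^2$. By \eqref{eq:rate}, the Jeffreys posterior has squared Hellinger risk at most $111k^2/N$ for all $p$ and $N$. The conjugate prior $\Pi_1$ has scale at most $12k^6$. Taking $m=\lceil\log_2(144k^{12}N)\rceil$ in Theorem~\ref{th:neg}, its worst-case risk is at least
$$
\frac1{90\{2+\log_2(144k^{12}N)\}}
\qquad\text{as long as}\qquad
N\le\frac{2^{\lfloor(k-5)/3\rfloor}}{144k^{12}}.
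$$
If one chord is added, the model becomes larger but decomposable, and the risk under its prior $\Pi_1$ is at most $20k^3/N$.
\end{example}

\section{Discussion}
\label{sec:discussion}

On decomposable graphs the priors of Consonni and Massam (2007) are at once reference priors and conjugate priors. On other graphs one has to choose, and our results favour the reference construction. Jeffreys' prior is rate-optimal on every graph, uniformly in the numbers of levels and the cell probabilities. The conjugate prior of weight one is rate-optimal in this sense exactly when the graph is decomposable. Otherwise its single fictitious observation can outweigh exponentially many real ones. The reason is that a good fit to the bulk of the table may force a few cells to be extremely improbable, and a prior with light tails on the log-linear scale resists this. Jeffreys' prior measures only Hellinger volume and does not.

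Some limitations should be noted. The negative results concern the worst case, with many levels, and none of our constants is optimized. For a known graph with many cliques, our upper and lower bounds differ by the factor $\log(8r)$, and we have not determined when that factor is needed. The bound in Theorem~\ref{th:main}c) is for an average of predictive risks, not for each one. Finally, we have treated the reference prior with a single group of parameters. Grouping the parameters by the prime components of $G$ would interpolate between it and the priors of Consonni and Massam. It is natural to ask whether $r$ can then be replaced by the largest number of cliques in a prime component.

\section{References}

\begin{description}\setlength{\itemsep}{0pt}
\item AGRAWAL, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} \textbf{66}, 6297--6302.
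\item BARAUD, Y., BIRG\'E, L. \& SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} \textbf{207}, 425--517.
\item BARRON, A. R. \& COVER, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} \textbf{37}, 1034--1054.
\item BERNSTEIN, D. N. (1975). The number of roots of a system of equations. \emph{Funct. Anal. Appl.} \textbf{9}, 183--185.
\item CLARKE, B. \& BARRON, A. R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. \emph{J. Statist. Plann. Inference} \textbf{41}, 37--60.
\item CLARKE, B. \& GHOSAL, S. (2010). Reference priors for exponential families with increasing dimension. \emph{Electron. J. Statist.} \textbf{4}, 737--780.
\item CONSONNI, G. \& MASSAM, H. (2007). Alternative parametrizations and reference priors for decomposable discrete graphical models. arXiv:0707.3873.
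\item DASKALAKIS, C. \& PAN, Q. (2021). Sample-optimal and efficient learning of tree Ising models. \emph{Proc. 53rd ACM Symp. Theory of Computing}, 133--146.
\item DAWID, A. P. \& LAURITZEN, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} \textbf{21}, 1272--1317.
\item DELLAPORTAS, P. \& FORSTER, J. J. (1999). Markov chain Monte Carlo model determination for hierarchical and graphical log-linear models. \emph{Biometrika} \textbf{86}, 615--633.
\item DE LOERA, J. A. \& ONN, S. (2006). Markov bases of three-way tables are arbitrarily complicated. \emph{J. Symbolic Comput.} \textbf{41}, 173--181.
\item DEVROYE, L., MEHRABIAN, A. \& REDDAD, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Statist.} \textbf{14}, 2338--2361.
\item FEDERER, H. (1969). \emph{Geometric Measure Theory}. New York: Springer.
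\item FOSTER, D. J., KALE, S., LUO, H., MOHRI, M. \& SRIDHARAN, K. (2018). Logistic regression: the importance of being improper. \emph{Proc. 31st Conf. Learning Theory}, 167--208.
\item GEIGER, D., MEEK, C. \& STURMFELS, B. (2006). On the toric algebra of graphical models. \emph{Ann. Statist.} \textbf{34}, 1463--1492.
\item GHOSAL, S. (2000). Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity. \emph{J. Multivariate Anal.} \textbf{74}, 49--68.
\item GUO, F. R. \& RICHARDSON, T. S. (2021). Chernoff-type concentration of empirical probabilities in relative entropy. \emph{IEEE Trans. Inform. Theory} \textbf{67}, 549--558.
\item HAZAN, E., KOREN, T. \& LEVY, K. Y. (2014). Logistic regression: tight bounds for stochastic and online optimization. \emph{Proc. 27th Conf. Learning Theory}, 197--209.
\item KOEHLER, F. (2020). A note on minimax learning of tree models. Manuscript.
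\item KOUCHNIRENKO, A. G. (1976). Poly\`edres de Newton et nombres de Milnor. \emph{Invent. Math.} \textbf{32}, 1--31.
\item LAURITZEN, S. L. (1996). \emph{Graphical Models}. Oxford: Oxford University Press.
\item LELONG, P. (1957). Int\'egration sur un ensemble analytique complexe. \emph{Bull. Soc. Math. France} \textbf{85}, 239--262.
\item MASSAM, H., LIU, J. \& DOBRA, A. (2009). A conjugate prior for discrete hierarchical log-linear models. \emph{Ann. Statist.} \textbf{37}, 3431--3467.
\item ROGERS, C. A. \& SHEPHARD, G. C. (1958). Convex bodies associated with a given convex body. \emph{J. London Math. Soc.} \textbf{33}, 270--281.
\item SKODA, H. (1982). Prolongement des courants, positifs, ferm\'es de masse finie. \emph{Invent. Math.} \textbf{66}, 361--376.
\item STRASZAK, D. \& VISHNOI, N. K. (2019). Maximum entropy distributions: bit complexity and stability. \emph{Proc. 32nd Conf. Learning Theory}. arXiv:1711.02036.
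\item TAKEUCHI, J., KAWABATA, T. \& BARRON, A. R. (2013). Properties of Jeffreys mixture for Markov sources. \emph{IEEE Trans. Inform. Theory} \textbf{59}, 438--457.
\item WALKER, S. \& HJORT, N. L. (2001). On Bayesian consistency. \emph{J. R. Statist. Soc. B} \textbf{63}, 811--821.
\item XIE, Q. \& BARRON, A. R. (1997). Minimax redundancy for the class of memoryless sources. \emph{IEEE Trans. Inform. Theory} \textbf{43}, 646--657.
\item YANG, Y. \& BARRON, A. R. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} \textbf{27}, 1564--1599.
\item YOMDIN, Y. \& COMTE, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Berlin: Springer.
\end{description}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We use three classical facts.
\begin{itemize}
\item \emph{Crofton's formula on the sphere} (Federer, 1969, 3.2.48). Put $b=(D+1)/2$. The volume of a $D$-dimensional submanifold of a unit sphere equals $\pi^b/\Gamma(b)$ times the expected number of its points in a uniformly random linear subspace of codimension $D$.
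\item \emph{The root count} of Bernstein (1975) and Kouchnirenko (1976). A system of $D$ Laurent polynomials in $D$ variables, with exponents in a lattice polytope $P$, has at most $D!\,\vol(P)$ isolated zeros in $(\C\setminus\{0\})^D$.
\item \emph{The inequality of Rogers and Shephard} (1958). If a convex body $Q\subset\R^D$ contains $0$, the convex hull of $Q\cup(-Q)$ has volume at most $2^D\vol(Q)$.
\end{itemize}

Let $S$ be a smooth $D$-dimensional submanifold of a real Euclidean space. Suppose that every system of $D$ real affine equations has at most $k$ non-degenerate solutions on $S$. We claim that
\begin{equation}\label{eq:crofton}
\int_Se^{-\beta|x-z|^2}dx\le k\,(4\pi/\beta)^{D/2}.
\end{equation}
Put $y=(\beta/b)^{1/2}(x-z)$, and map $S$ injectively into a unit sphere by $x\mapsto(y,1)/(1+|y|^2)^{1/2}$. As a function of $y$, this map has one singular value equal to $(1+|y|^2)^{-1}$, and all others equal to $(1+|y|^2)^{-1/2}$. Its Jacobian along $S$ is therefore at least
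$$
(\beta/b)^{D/2}(1+|y|^2)^{-b}\ge(\beta/b)^{D/2}e^{-\beta|x-z|^2}.
$$
A random linear subspace pulls back to the solution set of $Ay+g=0$, where $A$ and $g$ have $D$ rows and independent standard normal entries. By Sard's theorem, applied for each $A$, almost surely all solutions on $S$ are non-degenerate. Crofton's formula and $\Gamma(b)\ge\sqrt{2\pi}\,b^{D/2}e^{-b}$ now give
$$
\int_Se^{-\beta|x-z|^2}dx\le k\Big(\frac b\beta\Big)^{D/2}\frac{\pi^b}{\Gamma(b)}
\le k\Big(\frac\pi\beta\Big)^{D/2}\frac{e^b}{\sqrt2}.
$$
Since $e^b/\sqrt2\le2^D$, this proves \eqref{eq:crofton}.

On $W_+$, a real affine function is a Laurent polynomial in $t_j=e^{u_j}$ with exponents in $Q$. On $O_x$, it is a Laurent polynomial in $t_j=e^{\sqrt{-1}\phi_j}$ with exponents in $Q\cup(-Q)$, because $\bar t_j=1/t_j$. In both cases the Jacobian determinant with respect to $u$ or $\phi$ is a non-zero multiple of the complex Jacobian determinant with respect to $t$. Non-degenerate solutions are thus isolated complex zeros. We may therefore take $k=\Delta$ for $W_+$, and $k=2^D\Delta$ for $O_x$.
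\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
The set $W$ is the image of $(\C\setminus\{0\})^D$ under a monomial map. Its closure is an irreducible algebraic variety of dimension $D$, and the added points lie in a variety of lower dimension. By the theorem of Lelong (1957), $W$ has finite volume in bounded sets, and $\int_Wd\eta=0$ for every smooth compactly supported $(2D-1)$-form $\eta$ on $\C^{\I}$. As $W$ is a cone, its volume grows polynomially.

Let $\nabla$ and $\nabla^2$ be the gradient and Laplacian of $W$, and let $\Omega$ be the Euclidean K\"ahler form. On $W$, the measure $\nabla^2f\,dw$ is a constant multiple of $\partial\bar\partial f\wedge\Omega^{D-1}$. Hence Green's identity
$$
\int_Wf\,\nabla^2\chi\,dw=\int_W\chi\,\nabla^2f\,dw
$$
holds for smooth $f,\chi$ on $\C^{\I}$ with $\chi$ compactly supported. By truncation it holds for $f=|F|^2$ and $\chi=e^{-\beta|w-z|^2}$, since $f$ and its derivatives grow at most exponentially.

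Because $W$ is a complex submanifold and $F$ is holomorphic, $\nabla^2f\ge0$ and $\nabla^2|w-z|^2=4D$. Also $\big|\nabla|w-z|^2\big|\le2|w-z|$. It follows that $\nabla^2\chi\le4\beta(\beta|w-z|^2-D)\chi$. The function $\Phi(\beta)=\beta^D\int_Wf\chi\,dw$ therefore satisfies
$$
\Phi'(\beta)=\beta^{D-1}\int_Wf\chi\,(D-\beta|w-z|^2)\,dw
\le-\frac{\beta^{D-2}}4\int_W\chi\,\nabla^2f\,dw\le0 .
$$
Since $W$ is smooth at $z$, of real dimension $2D$, a neighbourhood of $z$ already gives $\liminf_{\beta\to\infty}\Phi(\beta)\ge\pi^Df(z)$. Thus $\Phi(\beta)\ge\pi^Df(z)$ for every $\beta>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We follow Assouad's method. Let $p_0$ be the uniform distribution; in this proof inner products and norms are those of $L^2(p_0)$. Identify each $\I_\gamma$ with a cyclic group. The space $\LL$ is spanned by the real and imaginary parts of those characters of $\I$ that depend on a single $i_{C_l}$. It therefore has an orthonormal basis $1,f_1,\ldots,f_d$ with $|f_j|\le\sqrt2$. Put
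$$
p_\theta=p_0\exp\Big\{\sum_j\theta_jf_j-k(\theta)\Big\},\qquad
y_\theta=\sqrt{p_\theta/p_0},\qquad t_j(\theta)=\langle y_\theta,f_j\rangle,
$$
where $k(\theta)$ normalizes $p_\theta$, and let $\hat t_j=\langle\sqrt{\hat q/p_0},f_j\rangle$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
h^2(p_\theta,\hat q)\ge\sum_j\{\hat t_j-t_j(\theta)\}^2 .
\end{equation}
Let $\epsilon^2=1/\{32\max(N,d)\}$, and draw $\theta$ uniformly from $\{-\epsilon,\epsilon\}^d$.

Fix $j$, and write $\eta=\|y_\theta-1\|$. We have $|t_j|\le\eta$ and $\|f_j^2\|\le\sqrt2$, so
$$
\frac{\partial t_j}{\partial\theta_j}=\tfrac12\big\{\langle y_\theta,f_j^2\rangle-t_j\,\E_{p_\theta}f_j\big\}\ge\tfrac12(1-2\sqrt2\,\eta).
$$
Moreover $\eta^2\le K(p_0,p_\theta)=k(\theta)$. Hold $\theta_j$ at any point of $[-\epsilon,\epsilon]$ and average over the other signs. Jensen's inequality and Hoeffding's lemma give $\E\,k(\theta)\le d\epsilon^2\le1/32$, so the average derivative is at least $1/4$. If $t_j^\pm$ are the values of $t_j$ at $\theta_j=\pm\epsilon$, it follows that $\E(t_j^+-t_j^-)^2\ge\epsilon^2/4$.

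The variance of $f_j$ is always at most $2$. Two distributions that differ only in the sign of $\theta_j$ thus have Kullback--Leibler divergence at most $4\epsilon^2$. By Pinsker's inequality, the laws of the corresponding samples are within $(2N\epsilon^2)^{1/2}\le1/4$ in total variation. Hence
$$
\E\{\hat t_j-t_j(\theta)\}^2\ge\frac34\cdot\frac14\,\E(t_j^+-t_j^-)^2\ge\frac{3\epsilon^2}{64}.
$$
By \eqref{eq:bessel}, the average risk is at least $3d\epsilon^2/64\ge\min(1,d/N)/700$.
\end{proof}

\end{document}
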